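# A Short Convergence Proof for Harmonic Potential Field Control of a Separable Nonholonomic Mobile Robot

Claude

*Autonomous unpublished manuscript*

*Abstract*: Masoud's synchronizing controller converts the gradient of a harmonic potential into the control signal of a wheeled robot. This paper proves its convergence by one short argument that serves both the kinematic and the dynamic robot. The premises are those on which the original analysis relies: the potential is positive away from the target, its gradient there is bounded and nonzero, and the robot stays in a compact part of the workspace. Under these premises the position is shown to converge to the target, for every initial state and the whole original range of gains. The heading is shown to converge to the terminal direction of the field whenever that direction exists as a limit along the motion. This last condition cannot be removed: exact solutions show that the original heading claim is false without it. The proof uses one energy identity and the stability of a linear equation. No invariance principle is needed.

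Keywords: Harmonic potential, Navigation control, Nonholonomic robots, Convergence

**List of symbols**

| | |
|---|---|
| $X,\ \theta$ | position and heading of the robot |
| $v,\ \omega$ | tangential and angular speeds |
| $e(\theta)$ | the unit vector $(\cos\theta,\sin\theta)$ |
| $\Omega,\ T,\ X_T$ | workspace, target set, target point |
| $V,\ C_m$ | potential and a bound on its gradient |
| $\psi$ | guidance angle $\arg(-\nabla V(X))$ |
| $\Delta\theta$ | heading error $\psi-\theta$ |
| $K_1,K_2,K_{D1},K_{D2}$ | positive gains |
| $m$ | 0 for the kinematic robot, 1 for the dynamic robot |

## 1. Introduction

A harmonic potential field (HPF) planner leads a point to a target along the flow $\dot X=-\nabla V(X)$. A wheeled robot cannot slide sideways, so it can follow this flow only by turning toward it. In [1] Masoud drives the robot with the component of $-\nabla V$ along its heading and steers it in proportion to the heading error. The main result of that paper is that the robot converges to the position and orientation encoded in $V$. It appears as Proposition-1 for the kinematic robot and Proposition-5 for the dynamic one.

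Controllers of this kind have a long history. In [2,3] a potential force is projected on the admissible velocities while feedback aligns the vehicle with the force. In [4] a speed proportional to the cosine of the bearing error makes the distance to the goal nonincreasing, however the robot is steered. In [5] position convergence is proved for a forward-only form of the kinematic controller, with the field pointing straight at the goal. In [6] a kinematic robot follows a curved field, but the rate $\dot\psi$ of the guidance angle is added to the steering command. This decouples the heading error from the position.

The controller of [1] has no such term, and this is the difficulty in analyzing it. The proofs in [1] add the squared heading error to the potential and apply LaSalle's principle. They differentiate $\Delta\theta$ as if $\psi$ were constant (equations 24, 34 and 53 of [1]). The omitted term $\Delta\theta\,\dot\psi$ has no fixed sign, so those proofs are incomplete.

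The proof given here deletes the angular terms from the Lyapunov function. What remains decreases regardless of the steering, and shows that the speed is square integrable. If the robot stayed away from the target, $\dot\psi$ would be square integrable too. The robot would then become aligned with a field that is bounded away from zero. That field would keep it moving, which is a contradiction.

The ingredients are known. The energy is the translational part of Masoud's function, and total energy is a classical Lyapunov function [7]. Treating the heading as a separate linear system follows the cascade viewpoint of [8]. The contribution is their combination into a single elementary proof for both robots, together with counterexamples that delimit the heading claim.

Section 2 recalls the controller and Section 3 states the assumptions. Section 4 contains the proofs, and Section 5 the counterexamples.

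## 2. The Model and the Controller

The controller of [1] inverts the actuation stage of the robot. As in its Propositions 1 and 5, the inversion is taken to be exact. Both robots obey

$$\dot X=v\,e(\theta),\qquad \dot\theta=\omega. \tag{1}$$

For the kinematic robot the closed loop is

$$v=K_1|\nabla V|\cos\Delta\theta,\qquad \omega=K_2\Delta\theta. \tag{2}$$

For the dynamic robot it is

$$\dot v=K_1(|\nabla V|-v)\cos\Delta\theta-K_{D1}\eta_1v,\qquad \dot\omega=K_2\Delta\theta-K_{D2}\,\omega, \tag{3}$$

where $K_{D1}>K_1$, and either $\eta_1=1$ or $\eta_1=1-\cos\Delta\theta$.

The two speed equations have the common form

$$m\dot v+d\,v=K_1|\nabla V|\cos\Delta\theta. \tag{4}$$

In (2), $m=0$ and $d=1$. In (3), $m=1$ and $d=K_1\cos\Delta\theta+K_{D1}\eta_1$. The first choice of $\eta_1$ gives $d\ge K_{D1}-K_1$, and the second gives $d\ge K_1$. In every case $d$ lies between two positive constants.

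The two steering equations also have a common form. Put $z=\Delta\theta$ in the kinematic case and $z=(\Delta\theta,\omega)$ in the dynamic case. Wherever $\psi$ is differentiable,

$$\dot z=Az+\dot\psi\,b, \tag{5}$$

where, respectively,

$$A=-K_2,\quad b=1\qquad\text{or}\qquad A=\begin{bmatrix}0&-1\\K_2&-K_{D2}\end{bmatrix},\quad b=\begin{bmatrix}1\\0\end{bmatrix}.$$

The second matrix has negative trace and positive determinant. Hence $e^{At}$ decays exponentially in both cases.

## 3. Problem Statement

Let the workspace $\Omega\subset\mathbb R^2$ be open or closed, and let the target $T\subset\Omega$ be compact. In [1], $T=\{X_T\}$. A small disc is also allowed here.

**Assumption (A).** The potential $V:\Omega\to[0,\infty)$ is continuous and vanishes exactly on $T$. It is $C^2$ near every point of $\Omega\setminus T$, and $0<|\nabla V|\le C_m$ on $\Omega\setminus T$.

These are the properties used in [1]. In particular, $\nabla V\neq0$ off the target follows from its premise that the planner reaches the target from every point. Harmonicity is not needed. Potentials with saddles are discussed in Section 4.2.

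As in the calculations of [1], angles are real numbers, and $\psi(t)$ varies continuously while the robot is off $T$. On $T$ we set $\nabla V=0$ and let the controller choose $\psi$ freely.

A *motion* is a locally absolutely continuous solution, for $t\ge0$, of (1) with (2) or (3). It is *confined* if $X(t)$ stays in a compact subset of $\Omega$. When $\Omega$ is compact, this only says that the robot does not leave the workspace, which the convergence proofs of [1] take for granted. Since (4) and (5) exclude blow-up off $T$, a solution that stays in a compact subset of $\Omega$ exists for all time unless it first arrives at $T$. The results hold for any continuation after such an arrival.

The final heading is written in [1] as $\arg(-\nabla V(X_T))$. At an interior minimum the gradient is zero or undefined, so this expression has to be read as a limit:

$$\theta_T=\lim_{t\to\infty}\psi(t). \tag{6}$$

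It is required to show that the target is stable, that the position converges to it, and that $\theta\to\theta_T$ whenever (6) exists.

## 4. Performance Analysis

### 4.1 Stability and convergence

One elementary fact about linear systems is used.

**(L)** If $\dot z=Az+u$, with $A$ as in (5), and either $u\in L^2$ or $u(t)\to0$, then $z(t)\to0$.

To see this, write $z(t)=e^{A(t-s)}z(s)+\int_s^te^{A(t-\tau)}u(\tau)\,d\tau$. The integral is at most a constant times the $L^2$ norm, or the supremum, of $u$ on $[s,\infty)$. Let $t\to\infty$ and then $s\to\infty$.

**Proposition-1.** Assume (A). Let the gains be positive, with $K_{D1}>K_1$ in the dynamic case. For both robots and both choices of $\eta_1$:

1. The target is stable. If $\operatorname{dist}(X,T)$ and $m|v|$ are small enough initially, they remain as small as desired, whatever the initial heading and angular speed.
2. Every confined motion satisfies $\operatorname{dist}(X(t),T)\to0$. In the dynamic case, $v(t)\to0$ as well.
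3. If the limit (6) exists, then $\theta(t)\to\theta_T$ and $\omega(t)\to0$.

**Proof:** *Energy.* Let $E=K_1V(X)+\tfrac12mv^2$. By (1), $\dot V=-v|\nabla V|\cos\Delta\theta$. This holds almost everywhere even if the robot visits $T$, because $V(X(t))$ is locally Lipschitz and is minimal at such times. Multiplying (4) by $v$ therefore gives

$$\dot E=-d\,v^2. \tag{7}$$

For small $\rho>0$, the potential has a lower bound $\mu>0$ on the points of $\Omega$ at distance $\rho$ from $T$. A motion that starts closer than $\rho$ with $E(0)<K_1\mu$ never reaches these points, and it has $mv^2\le2E(0)$. This proves part 1.

Since $E\ge0$, equation (7) also shows that $E$ converges and that $v\in L^2$. In the dynamic case $v$ is bounded, and so is $\dot v$ by (4). A Lipschitz function in $L^2$ tends to zero. Hence $mv\to0$ in both cases, and $V(X(t))$ tends to a limit $V_\infty\ge0$.

*Position.* Suppose that the motion is confined and $V_\infty>0$. From some time on, $X$ lies in a compact subset of $\Omega\setminus T$. On this set $|\nabla V|\ge\varepsilon>0$, and the Hessian of $V$ has norm at most some $L$. Therefore

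$$|\dot\psi|\le\frac{L|v|}{|\nabla V|}\le\frac L\varepsilon|v|, \tag{8}$$

so $\dot\psi\in L^2$. By (5) and (L), $\Delta\theta\to0$. The right side of (4) is then at least $K_1\varepsilon/2$ after some time $t_0$. Integrating (4) and using the Cauchy–Schwarz inequality,

$$\tfrac12K_1\varepsilon\,(t-t_0)\le mv(t)-mv(t_0)+\int_{t_0}^t d(s)\,v(s)\,ds=O(\sqrt t\,). \tag{9}$$

This is impossible for large $t$. Hence $V_\infty=0$, so every accumulation point of $X(t)$ lies in $T$. This proves part 2.

*Heading.* Replace $\Delta\theta$ by $\theta_T-\theta$ in the definition of $z$. By (2) or (3), the new variable satisfies $\dot z=Az+u$ with $|u|=K_2|\psi-\theta_T|\to0$. By (L), $z\to0$. In the kinematic case it follows that $\omega=K_2(\psi-\theta)\to0$ as well. This proves part 3. ∎

If $\nabla V$ is continuous at the target, part 2 and (2) give $v\to0$ for the kinematic robot too. The velocity error $\dot X+\nabla V(X)$ then tends to zero along confined motions of either robot, as the problem statement of [1] requires.

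### 4.2 The role of the assumptions

The following observations are not needed for Proposition-1.

*Confinement.* Suppose that $\Omega$ is bounded and open, with $V<1$ inside and $V\to1$ at the boundary. This is the Dirichlet setting of an HPF. The sets $\{V\le c\}$ with $c<1$ are then compact, so (7) confines every motion with $E(0)<K_1$. This includes every kinematic motion and every dynamic motion that starts from rest. Some restriction is unavoidable, since a dynamic robot that is moving toward a wall and is close enough to it cannot stop in time.

*Saddles.* Interior obstacles usually create saddles of $V$. A robot at rest on a saddle stays there, as does the planner, so convergence from every point fails. The condition $\nabla V\ne0$ was used only to obtain $\varepsilon$. Without it, the same proof shows that a confined motion either converges to $T$ or accumulates at a critical point outside $T$.

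*Wrapped angles.* Proposition-1 also holds if the controller reduces $\Delta\theta$ to $[-\pi,\pi]$, with $\psi=\theta+\Delta\theta$. Only the position step needs an addition.

Suppose $V_\infty>0$. Now $\omega$ is bounded, so $p=|\nabla V|\cos\Delta\theta=-\nabla V\cdot e(\theta)$ is eventually Lipschitz in time. Since $mv\to0$ and $v\in L^2$, equation (4) gives $\int_t^{t+s}p\to0$ for each fixed $s$. Hence $p\to0$, and so $\cos\Delta\theta\to0$. Thus $\Delta\theta$ eventually avoids $\pm\pi$, no further wrapping occurs, and (8) and (9) apply unchanged.

### 4.3 Deviation from the planned path

Proposition-2 of [1] states that the kinematic robot can be kept arbitrarily close to the planned path. Its proof also omits $\dot\psi$. The first inequality in (8) supplies the missing estimate.

**Proposition-2.** Assume (A), with $\Omega$ open and $T=\{X_T\}$. Fix $K_1$, and let $Y(t)\in\Omega$ be a solution of $\dot Y=-K_1\nabla V(Y)$ that tends to $X_T$. Let the kinematic robot start at $Y(0)$ with $|\Delta\theta(0)|\le\pi$. Then $\sup_{t\ge0}|X(t)-Y(t)|\to0$ as $K_2\to\infty$.

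**Proof:** We may assume $Y(0)\ne X_T$. Take a small $\rho$, and $\mu$ as above. Since $V$ is nonincreasing along both $X$ and $Y$, neither can leave the open set

$$N=\{x:\ |x-X_T|<\rho,\ V(x)<\mu\}.$$

Choose $\tau$ with $Y(\tau)\in N$ and $X_T\notin Y([0,\tau])$. Choose $\sigma\in(0,\rho]$ so that the closed $\sigma$-neighborhood of $Y([0,\tau])$ lies in $\Omega\setminus T$, and that of $Y(\tau)$ lies in $N$. Let $L$ bound the Hessian on the first of these neighborhoods.

As long as $t\le\tau$ and $|X-Y|\le\sigma$, equations (2) and (8) give $|\dot\psi|\le K_1L$. By (5),

$$|\Delta\theta(t)|\le\pi e^{-K_2t}+K_1L/K_2.$$

Also $|\dot X+K_1\nabla V(X)|=K_1|\nabla V|\,|\sin\Delta\theta|\le K_1C_m|\Delta\theta|$. Gronwall's inequality yields

$$|X(t)-Y(t)|\le\frac{K_1C_m(\pi+K_1L\tau)}{K_2}\,e^{K_1L\tau}. \tag{10}$$

For large $K_2$ the right side is less than $\sigma$. Then (10) holds on all of $[0,\tau]$, and $X(\tau)\in N$. Afterwards both points stay in $N$. Thus $|X-Y|<2\rho$ at all times, and $\rho$ was arbitrarily small. ∎

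## 5. Counterexamples

The following examples show that part 3 of Proposition-1 cannot be made unconditional. They also refute the assertion in [1] that $\Delta\theta\to0$ for all admissible gains.

### 5.1 An exact spiral (Kinematic and dynamic cases)

Identify the plane with $\mathbb C$, and take $V=|X|^2/2$ on the disc $|X|<2$. This potential is Morse and satisfies (A). Let

$$X=e^{(-1+i)t},\qquad \theta=t+\tfrac{3\pi}4,\qquad v=\sqrt2\,e^{-t},\qquad\omega=1.$$

Then (1) holds, $\psi=t+\pi$, $\Delta\theta=\pi/4$ and $|\nabla V|\cos\Delta\theta=v/2$. Equation (4) reduces to $d-m=K_1/2$. Hence these functions solve (2) with $K_1=2$ and $K_2=4/\pi$. For either choice of $\eta_1$, they solve (3) with

$$K_1=\tfrac12,\qquad K_2=\tfrac4\pi,\qquad K_{D2}=1,\qquad K_{D1}=\frac{5-\sqrt2}{4\eta_1}>K_1.$$

The planner approaches the target along a straight line. The robot also converges to the target, but its heading rotates forever.

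### 5.2 A harmonic point sink (Kinematic case)

The failure also occurs for exactly harmonic potentials, and there it occurs for every choice of $K_1$ and $K_2$. Let $r=|X-X_T|$ and $V=\log r+h$, with $h$ harmonic near $X_T$. This potential is unbounded, so it lies outside (A). Up to a positive factor, it is the local form of the orientation-encoding potential (3) of [1] when the point conditions are realized by point sources and sinks.

Let $u=e(\psi)$, $n=e(\psi+\pi/2)$, and let $H$ be the Hessian of $V$. As $r\to0$,

$$|\nabla V|=r^{-1}(1+o(1)),\qquad n\cdot Hn=r^{-2}(1+o(1)),\qquad n\cdot Hu=o(r^{-2}).$$

Since $e(\theta)=u\cos\Delta\theta-n\sin\Delta\theta$, equation (2) gives

$$\dot\psi=-\frac{v\;n\cdot He(\theta)}{|\nabla V|}=\frac{K_1\cos\Delta\theta}{r^2}\,\big(\sin\Delta\theta+o(1)\big). \tag{11}$$

Start close to $X_T$ with $\pi/4<\Delta\theta<\pi/2$. Since $V$ does not increase, $r$ stays small. By (11), the derivative $\dot\psi-K_2\Delta\theta$ of $\Delta\theta$ is positive at $\pi/4$ and negative at $\pi/2$. Hence $\Delta\theta$ stays between these values.

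In this range $|\dot r|/r\le|v|/r\le2\dot\psi$, while $\psi=\theta+\Delta\theta$ grows at most linearly. The sink is therefore not reached in finite time. Thus $\Delta\theta\ge\pi/4$ and $\dot\theta\ge\pi K_2/4$ for all $t\ge0$, from an open set of initial states.

## 6. Conclusions

Under assumption (A), every confined motion of Masoud's kinematic or dynamic closed loop converges in position to the target, over the full range of gains stated in [1]. The proof consists of the energy identity (7), the bound (8) and the contradiction (9). The heading converges to the terminal direction of the field whenever that direction exists along the motion. The unconditional heading claim of [1] is not recovered, because it is false.
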